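# Sensitivity and Learnability of Sparse Signomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that on positive inputs with independent coordinates, the number of terms $k$ of a signomial controls the sensitivity of its sign, whatever the exponents, the coefficients and the numeric ranges of the inputs. For every fixed $k$, the largest average sensitivity of a $k$-term signomial classifier on $\{1,2\}^n$ is $(k-1+o(1))\sqrt{2n/\pi}$ as $n\to\infty$. This is the Gotsman–Linial bound with sparsity in place of degree, and with the exact leading constant. For all $k$ and $n$ we prove the weaker bound $O(k^{3/2}\sqrt n)$, and noise sensitivity $O(k^{3/2}\sqrt\delta)$ under every product distribution on the positive orthant. Under these distributions, with arbitrary labels in $[-1,1]$, one linear program then predicts within $\varepsilon$ of the best $k$-term signomial, in polynomial time for fixed $k$ and $\varepsilon$. Its output need not be sparse. The exact constant rests on a rule of signs for ellipses: an exponential sum with $k$ terms changes sign at most $2k-2$ times on any ellipse.

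## 1 Introduction

The *sensitivity* of a classifier measures how often its prediction changes when a few input variables are drawn afresh. For independent inputs, a classifier of low sensitivity is close to a sum of low order interactions, and it can be learned by linear programming even from arbitrarily noisy labels [2, 13]. A central question is therefore which structural properties force low sensitivity.

The property studied most is *degree*. Peres [21] obtained the optimal order of noise sensitivity for linear classifiers. Gotsman and Linial [8] conjectured, in particular, that the sign of a polynomial of degree $d$ in $n$ binary variables has average sensitivity $O(d\sqrt n)$. After the partial results in [3, 12, 17] and the solution of the Gaussian analogue in [15], the bound $8d\sqrt n$ was recently proved in [20].

Lee, Kim and Jeong [18] proposed to control *sparsity* instead. Their method, sparse signomial classification and regression (SSCR), moves the data into the positive orthant and searches for a short sum of monomials with fractional and negative exponents. The aim is an explicit model that reaches very high orders and is little affected by the numeric ranges of the data. They proved that the associated column generation problem is $\mathcal{NP}$-hard, and they solved it by a heuristic. Two questions remain. How much high order interaction can a few such terms express? Can an efficient method predict as well as the best sparse signomial?

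Degree bounds do not answer these questions. On $\{1,2\}^n$, three terms represent any intersection of two halfspaces, and a polynomial with the same signs may need degree $\Omega(n)$ [22]. The closest earlier results concern exact representation or special cases. Basu et al. [1] used Descartes' rule to bound from below the number of terms that represent parity. Hansen and Podolskii [10] related sparse polynomials on $\{1,2\}^n$ to threshold circuits. Kane [16] bounded the sensitivity of intersections of halfspaces. We know of no earlier sensitivity bound for general $k$-term signomials.

We answer both questions for independent positive inputs. The main finding is that, for fixed $k$ and many variables, $k$ terms of unrestricted degree are no more sensitive, to leading order, than the classical example of degree $k-1$.

Section 2 describes the results and their significance. Section 3 proves the sensitivity bounds, and section 4 applies them to the linear programs of SSCR. Section 5 lists what remains open.

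## 2 An Overview of the Results

A *$k$-term signomial* is a function on the positive orthant $\mathbb{R}^n_{++}$ of the form

$$f(\mathbf x)=\sum_{j=1}^k w_j\prod_{i=1}^n x_i^{d_{ji}}, \tag{1}$$

with real exponents and nonzero real coefficients. A constant counts as a term. Exponent vectors may repeat, so signomials with fewer terms are included. Let $\operatorname{sg}t=1$ for $t>0$ and $\operatorname{sg}t=-1$ otherwise. We call $g=\operatorname{sg}f$ a *$k$-term classifier*.

Throughout, $K$ denotes an absolute constant and $K_k$ a constant depending only on $k$. Their values may change from line to line.

### 2.1 Results for Classification

Suppose first that the variables are independent and each takes two positive values with equal probability. Let $\operatorname{Inf}_i(g)$ be the probability that switching $x_i$ changes $g$. The *average sensitivity* is $\operatorname{AS}(g)=\sum_i\operatorname{Inf}_i(g)$. Let $A(k,n)$ be its maximum over all $k$-term classifiers on $\{1,2\}^n$. Theorems 1 and 3 state that

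$$A(k,n)\le Kk^{3/2}\sqrt n,\qquad \Bigl|A(k,n)-(k-1)\sqrt{2n/\pi}\Bigr|\le K_k\,n^{3/7}\log n\quad(n\ge2). \tag{2}$$

Now let $\mathbf x$ have any product distribution on $\mathbb{R}^n_{++}$. Obtain $\mathbf x'$ by redrawing each coordinate independently with probability $\delta$. The *noise sensitivity* is $\operatorname{NS}_\delta(g)=\Pr[g(\mathbf x)\ne g(\mathbf x')]$. Theorem 4 states that it is always at most $Kk^{3/2}\sqrt\delta$. When $\delta$ is small enough in terms of $k$, it is at most $(k-1)\sqrt\delta$, which is optimal up to an absolute factor.

### 2.2 Results for Regression

Let $\mathcal H_k$ consist of the functions $\psi\circ f$, where $f$ is a $k$-term signomial and $\psi:\mathbb R\to[-1,1]$ is nondecreasing. This class contains the classifiers, the logistic links of signomials, and the functions $\operatorname{clip}f$, where $\operatorname{clip}$ is truncation to $[-1,1]$.

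Suppose that the inputs have an unknown product distribution on $\mathbb{R}^n_{++}$ and that the labels lie in $[-1,1]$. Theorem 6 shows that one linear program attains the least mean absolute error in $\mathcal H_k$, up to $K\varepsilon$, in time $(nk/\varepsilon)^{O(r)}$, where

$$r=O\bigl(k^3\varepsilon^{-2}\log(1/\varepsilon)\bigr).$$

When $\varepsilon$ is small enough in terms of $k$, the factor $k^3$ improves to $k^2$. Theorem 5 gives the same guarantee for classification error.

### 2.3 Motivation and Significance

A single term of (1) may involve all $n$ variables, so a sparse signomial appears to express interactions of very high order. For independent inputs, such interactions carry little of the variance of its predictions.

To make this precise, let $g=\sum_I g_I$ be the orthogonal (ANOVA) decomposition, in which $g_I$ depends only on the variables in $I\subseteq\{1,\dots,n\}$. By [19, Chapter 8],

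$$\operatorname{NS}_\delta(g)=\tfrac12\sum_I\bigl(1-(1-\delta)^{|I|}\bigr)\,\mathbb E g_I^2. \tag{3}$$

Taking $\delta=1/m$ in Theorem 4 shows that all interactions of order at least $m$ together have variance at most $Kk^{3/2}/\sqrt m$. This bound involves neither $n$, nor the exponents, nor the marginal distributions.

Positivity is essential. On $\{-1,1\}^n$, the single monomial $x_1\cdots x_n$ computes parity and has average sensitivity $n$. The correlation of a classifier with parity is at most each of its influences. So after a translation into the positive orthant, every $k$-term classifier agrees with parity on at most a fraction $\frac12+Kk^{3/2}/\sqrt n$ of the points. The translation step of SSCR thus changes what sparse models can express, and the same change gives the learning guarantees of section 4.

## 3 An Analysis of Sensitivity

In this section, we first prove the uniform bound. We then solve the Gaussian problem, transfer its solution to two-valued inputs, and pass to general product distributions.

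Encode two-valued inputs by independent uniform signs $\xi_1,\dots,\xi_n$. The logarithm of the absolute value of each term is affine in these signs. Hence a $k$-term classifier has the form

$$g=\operatorname{sg}F(\mathbf S),\qquad F(\mathbf u)=\sum_{j=1}^k\sigma_je^{u_j},\qquad \mathbf S=\mathbf u_0+\sum_{i=1}^n\xi_i\mathbf a_i, \tag{4}$$

where $\sigma_j=\pm1$ and $\mathbf u_0,\mathbf a_i\in\mathbb R^k$. Conversely, every function (4) is a $k$-term classifier on $\{1,2\}^n$. Put $\mathbf S_i=\mathbf S-\xi_i\mathbf a_i$. For every function $\phi$,

$$\mathbb E[\phi(\mathbf S_i-\mathbf a_i)-\phi(\mathbf S_i+\mathbf a_i)]=-2\,\mathbb E[\xi_i\phi(\mathbf S)]. \tag{5}$$

We use three standard facts.

**(F1)** A family $\mathcal B$ of subsets of $\{1,\dots,m\}$ with VC dimension at most $V\ge1$ has at most $(em/V)^V$ members if $m\ge V$. For every $m$, it satisfies $\mathbb E\max_{B\in\mathcal B}|\sum_{i\in B}\xi_i|\le K\sqrt{Vm}$. For a class of events of VC dimension at most $V$, the largest difference between probability and frequency in $N$ independent trials has expectation at most $K\sqrt{V/N}$ [23, Section 8.3].

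**(F2)** Call a set *definable* if it is given by a first order formula over $(\mathbb R,+,\cdot,<,\exp)$. Every definable family of sets has finite VC dimension. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded. These statements follow from Wilkie's theorem [24] and [4, Chapters 3 and 5].

**(F3)** A real exponential sum $\sum_{j=1}^kc_je^{\alpha_jt}$ either vanishes identically or has at most $k-1$ real zeros. It does not vanish identically if the $\alpha_j$ are distinct and some $c_j\neq 0$. This is Descartes' rule.

### 3.1 A Uniform Bound

For each variable we construct a counter that decreases across every edge of the cube on which $g$ changes. It is a difference version of the classical Budan–Fourier count. By (5), high sensitivity would make the counters strongly correlated with the signs $\xi_i$, and (F1) rules this out. Bounding sensitivity by a correlation with the input signs is a familiar step [3, 12, 16].

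**Theorem 1** *Let $s$ be the smaller of the numbers of positive and negative terms in (4). Then $\operatorname{AS}(g)\le Ks\sqrt{kn}$. In particular, $A(k,n)\le Kk^{3/2}\sqrt n$.*

**Proof** Fix $i$ and put $\rho_j=e^{2a_{ij}}$. Let $\lambda_1,\dots,\lambda_{2s}$ list the numbers $\rho_j$ of the $s$ terms of the less frequent sign, each twice. For $0\le l\le2s$, define

$$F_{i,l}(\mathbf u)=\sum_{j=1}^k\sigma_je^{u_j}\prod_{t=1}^l(\rho_j-\lambda_t).$$

Then $F_{i,0}=F$, and for $l<2s$,

$$F_{i,l}(\mathbf u+2\mathbf a_i)=\lambda_{l+1}F_{i,l}(\mathbf u)+F_{i,l+1}(\mathbf u). \tag{6}$$

All nonzero coefficients of $F_{i,2s}$ have the same sign, so $\operatorname{sg}F_{i,2s}$ is constant. Let $V_i(\mathbf u)$ be the number of sign changes in the sequence $\alpha_l=\operatorname{sg}F_{i,l}(\mathbf u)$, $0\le l\le 2s$.

Put $\beta_l=\operatorname{sg}F_{i,l}(\mathbf u+2\mathbf a_i)$. Since $\lambda_{l+1}>0$, equation (6) gives $\beta_l\in\{\alpha_l,\alpha_{l+1}\}$ for $l<2s$. Also $\beta_{2s}=\alpha_{2s}$. Thus $(\alpha_0,\beta_0,\dots,\beta_{2s})$ arises from $(\alpha_0,\dots,\alpha_{2s})$ by deleting and repeating entries. These operations create no sign change, so

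$$\mathbf 1[\operatorname{sg}F(\mathbf u)\ne\operatorname{sg}F(\mathbf u+2\mathbf a_i)]\le V_i(\mathbf u)-V_i(\mathbf u+2\mathbf a_i).$$

Let $B_l(\mathbf u)=\{i:\operatorname{sg}F_{i,l}(\mathbf u)\ne\operatorname{sg}F_{i,l+1}(\mathbf u)\}$. By (5),

$$\operatorname{AS}(g)\le-2\,\mathbb E\sum_i\xi_iV_i(\mathbf S)\le2\sum_{l=0}^{2s-1}\mathbb E\max_{\mathbf u}\Bigl|\sum_{i\in B_l(\mathbf u)}\xi_i\Bigr|.$$

Fix $l$. On any $5k$ indices, $B_l(\mathbf u)$ is determined by the signs of $10k$ linear forms in $(e^{u_1},\dots,e^{u_k})$. Homogeneous halfspaces in $\mathbb R^k$ have VC dimension $k$, so there are at most $(10e)^k<2^{5k}$ possibilities. Hence the family $\{B_l(\mathbf u):\mathbf u\in\mathbb R^k\}$ has VC dimension less than $5k$. By (F1), each of the $2s$ expectations is at most $K\sqrt{kn}$. QED.

### 3.2 Sign Changes on an Ellipse

Kane's Gaussian bound [15] uses the fact that a polynomial of degree $d$ changes sign at most $2d$ times on an ellipse. We prove the corresponding fact for sparsity.

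Kalai, Moitra and Valiant [14] used the heat equation to bound by $2k-2$ the zeros of a combination of $k$ normal densities, which is the analogous question on a parabola. For an ellipse, we use the Newtonian potential of $k$ charged rings in a space of high dimension. The sums (7) below also occur in Maxwell's problem on point charges [7].

**Theorem 2** *For all real $w_j,\alpha_j,\beta_j$, the function*

$$\Phi(\theta)=\sum_{j=1}^kw_j\exp(\alpha_j\cos\theta+\beta_j\sin\theta)$$

*changes sign at most $2k-2$ times on the circle.*

**Proof** Suppose not. The number of sign changes is even, so $\Phi$ takes nonzero values of alternating signs at $2k$ increasing points of $(-\pi,\pi)$. For a large integer $N$, the same holds for

$$\sum_jw_j\Bigl(1-\frac{\alpha_j\cos\theta+\beta_j\sin\theta}{N}\Bigr)^{-N},$$

and every bracket is positive on the whole circle. Substitute $t=\tan(\theta/2)$. Each bracket becomes a positive quadratic polynomial in $t$ divided by $1+t^2$. After removing a common positive factor, we obtain a function

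$$U_0(t)=\sum_jc_j\bigl((t-m_j)^2+r_j^2\bigr)^{-N},\qquad r_j>0, \tag{7}$$

which alternates in sign at points $t_1<\dots<t_{2k}$. By merging and deleting terms, we may assume that the pairs $(m_j,r_j)$ are distinct and that all $c_j\ne0$. We call these pairs, of which there are at most $k$, the *sources*.

In $\mathbb R\times\mathbb R^{2N+1}$, let $\mu_j$ be the uniform probability measure on the sphere $\Theta_j=\{(m_j,\mathbf y):\|\mathbf y\|=r_j\}$. Define

$$U(\mathbf p)=\sum_jc_j\int\|\mathbf p-\mathbf q\|^{-2N}\,d\mu_j(\mathbf q).$$

The space has dimension $2N+2$, so $U$ is harmonic outside the spheres. It tends to zero at infinity, and $U(t,\mathbf 0)=U_0(t)$.

Since $\Theta_j$ has dimension $2N$, the $j$th integral diverges on $\Theta_j$. By Fatou's lemma, it tends to $+\infty$ as $\mathbf p$ approaches $\Theta_j$, while the other integrals stay bounded there. Moreover, $U(t,\mathbf y)$ depends only on $t$ and $r=\|\mathbf y\|$. We may therefore regard $U$ as a continuous function from the closed half-plane $\{(t,r):r\ge0\}$ to $[-\infty,\infty]$.

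Call a connected component of $\{U>0\}$ or of $\{U<0\}$ in this half-plane a *domain*. Every domain contains a source. Otherwise, its preimage in $\mathbb R^{2N+2}$ would be an open set on which $U$ is harmonic and nonzero, with limit zero on the boundary and at infinity. This contradicts the maximum principle. Hence there are at most $k$ domains.

Label each point $(t_l,0)$ by its domain. Consecutive labels differ. Domains are disjoint and path connected, and two paths in a half-plane that join interlacing pairs of boundary points must meet. Thus the labels contain no subsequence $P,Q,P,Q$ with $P\ne Q$.

Such a sequence on at most $k$ symbols has length at most $2k-1$, by the usual Davenport–Schinzel induction. Indeed, the symbol whose first occurrence is latest occurs only once. Deleting it, together with one neighbor if its two neighbors are equal, leaves a sequence of the same kind with one symbol fewer. Our sequence has length $2k$, which is a contradiction. QED.

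The gradient of $F$ never vanishes, so $Z=\{F=0\}$ is a smooth hypersurface, possibly empty. Let $\boldsymbol\nu$ be its unit normal and $dA$ its surface measure. The rotation argument of [15] now gives the following result.

**Proposition 1** *Let $p$ be the density of a normal distribution on $\mathbb R^k$ with any mean $\mathbf m$ and nonsingular covariance $\Sigma$. Then*

$$\int_Z\sqrt{\boldsymbol\nu^\top\Sigma\boldsymbol\nu}\;p\,dA\le\frac{k-1}{\sqrt{2\pi}}.$$

**Proof** Let $\mathbf X,\mathbf Y$ be independent $N(\mathbf 0,\Sigma)$ vectors. By Theorem 2, the function $\theta\mapsto F(\mathbf m+\mathbf X\cos\theta+\mathbf Y\sin\theta)$ has at most $2k-2$ simple zeros. Its zeros correspond to the preimages of $(\mathbf X,\mathbf Y)$ under the map

$$(\mathbf z,\mathbf y,\theta)\mapsto\bigl((\mathbf z-\mathbf m)\cos\theta-\mathbf y\sin\theta,\ (\mathbf z-\mathbf m)\sin\theta+\mathbf y\cos\theta\bigr)$$

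on $Z\times\mathbb R^k\times[0,2\pi)$. The Jacobian of this map is $|\mathbf y\cdot\boldsymbol\nu(\mathbf z)|$, which is nonzero exactly at the simple zeros. The law of $(\mathbf X,\mathbf Y)$ is invariant under these rotations. By the area formula, the expected number of simple zeros is therefore

$$2\pi\int_Z\mathbb E|\mathbf Y\cdot\boldsymbol\nu|\;p\,dA=2\sqrt{2\pi}\int_Z\sqrt{\boldsymbol\nu^\top\Sigma\boldsymbol\nu}\;p\,dA.$$

This quantity is at most $2k-2$. QED.

### 3.3 The Exact Leading Constant

The vectors $\mathbf a_i$ may have very different scales, so $\mathbf S$ need not be close to a normal vector. We show that, after a few variables are set aside, Gaussian noise much larger than each remaining step can be added at little cost. The remaining signs can then be replaced by normal variables. Definability was used earlier for sums of this kind in the Littlewood–Offord problem [6]; see also [9].

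**Theorem 3** *For all $k\ge1$ and $n\ge2$,*

$$\Bigl|A(k,n)-(k-1)\sqrt{2n/\pi}\Bigr|\le K_k\,n^{3/7}\log n.$$

**Proof** We may assume that $k\ge2$ and that $n$ is large in terms of $k$.

For the lower bound, let $Q$ consist of $k-1$ consecutive integers nearest to $n/2$. On $\{1,2\}^n$, consider

$$f(\mathbf x)=\prod_{t\in Q}\bigl(x_1\cdots x_n-2^{t+1/2}\bigr).$$

It has $k$ terms. Its sign changes exactly when the number of coordinates equal to 2 passes from some $t\in Q$ to $t+1$. By Stirling's formula, its average sensitivity is

$$n2^{1-n}\sum_{t\in Q}\binom{n-1}{t}\ge(k-1)\sqrt{2n/\pi}-K_k.$$

For the upper bound, take a nonconstant $g$ of the form (4). Slightly increasing the coordinates of $\mathbf u_0$ with $\sigma_j=-1$ leaves $g$ unchanged and makes $F(\mathbf S)$ nonzero on the whole cube. After a further small perturbation, each $\mathbf a_i$ has distinct coordinates, and any $k$ of these vectors are linearly independent.

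For $\mathbf a$ with distinct coordinates, let $v(\mathbf u,\mathbf a)$ be the number of zeros $t>0$ of $F(\mathbf u+t\mathbf a)$. By (F3), $v$ takes values in $\{0,\dots,k-1\}$, and so it is definable. Write $v_i(\mathbf u)=v(\mathbf u,\mathbf a_i)$. An edge on which $g$ changes has a zero of $F$ in its interior. Hence (5) gives

$$\operatorname{Inf}_i(g)\le-2\,\mathbb E[\xi_iv_i(\mathbf S)]. \tag{8}$$

Put $T=\lceil n^{6/7}\rceil$ and $\lambda=n^{2/7}$.

*Step 1: setting aside $T$ variables.* Let $v^*(\mathbf u,\mathbf a,\mathbf c)$ be the number of discontinuities $t>0$ of $t\mapsto v(\mathbf u+t\mathbf c,\mathbf a)$. By (F2), $v^*$ is bounded by $K_k$, and so it is definable.

For each $l$, let $\omega_l$ be the supremum, over all $i$ and all $\mathbf y\in\mathbb R^k$, of the expected number of discontinuities in $(-1,1]$ of

$$t\mapsto v_i(\mathbf S_l+\mathbf y+t\mathbf a_l).$$

Since $\mathbf y$ is arbitrary, $\omega_l$ also bounds this expectation on every translate of $(-1,1]$.

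Let $H$ be a set of $T$ indices with the largest $\omega_l$, and let $J$ be its complement. Choose any $i_l$ and $\mathbf y_l$ for $l\in H$. By (5), the corresponding expectations add up to

$$-2\,\mathbb E\sum_{l\in H}\xi_l\,v^*(\mathbf S+\mathbf y_l,\mathbf a_{i_l},\mathbf a_l).$$

For each positive integer $t\le K_k$, the sets $\{(\mathbf y,\mathbf a,\mathbf c):v^*(\mathbf u+\mathbf y,\mathbf a,\mathbf c)\ge t\}$, indexed by $\mathbf u$, form a definable family. Applying (F2) and (F1) to each level $t$ bounds the displayed sum by $K_k\sqrt T$. Thus $\sum_{l\in H}\omega_l\le K_k\sqrt T$, and consequently

$$\omega_l\le K_k/\sqrt T\qquad(l\in J). \tag{9}$$

Also, conditioning on the signs in $J$ and applying Theorem 1 gives

$$\sum_{i\in H}\operatorname{Inf}_i(g)\le K_k\sqrt T\le K_kn^{3/7}. \tag{10}$$

*Step 2: adding Gaussian noise.* Among the vectors $\mathbf a_i$ with $i\in J$, choose $\mathbf b_1,\dots,\mathbf b_k$ with the largest absolute determinant. By Cramer's rule, every $\mathbf a_i$ with $i\in J$ has coordinates in $[-1,1]$ in this basis.

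Let $\boldsymbol\Gamma=\sum_j\gamma_j\mathbf b_j$, where the $\gamma_j$ are $N(0,\lambda^2)$ variables, independent of each other and of the signs. The covariance $\Lambda$ of $\boldsymbol\Gamma$ satisfies

$$\mathbf a_i^\top\Lambda^{-1}\mathbf a_i\le k/\lambda^2\le1\qquad(i\in J). \tag{11}$$

Condition on $\boldsymbol\Gamma$, and move from $\mathbf S$ to $\mathbf S+\boldsymbol\Gamma$ along the $k$ basis directions in turn. If $\mathbf b_j=\mathbf a_l$, then the $j$th segment lies in

$$\{\mathbf S_l+\mathbf y+t\mathbf a_l:|t|\le|\gamma_j|+1\},\qquad \mathbf y=\sum_{j'<j}\gamma_{j'}\mathbf b_{j'}.$$

This range of $t$ is covered by at most $|\gamma_j|+2$ translates of $(-1,1]$. The integer valued function $v_i$ can change along the segment only at a discontinuity. Averaging over $\boldsymbol\Gamma$ and using (9), we get

$$\Pr[v_i(\mathbf S)\ne v_i(\mathbf S+\boldsymbol\Gamma)]\le K_k\lambda/\sqrt T\le K_kn^{-1/7}.$$

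So the vector $\boldsymbol\Delta=(v_i(\mathbf S)-v_i(\mathbf S+\boldsymbol\Gamma))_{i\in J}$ satisfies $\mathbb E\|\boldsymbol\Delta\|^2\le K_kn^{6/7}$.

This vector belongs to the deterministic set

$$\mathcal A=\{(v_i(\mathbf u)-v_i(\mathbf u'))_{i\in J}:\mathbf u,\mathbf u'\in\mathbb R^k\}.$$

By (F2) and (F1), applied to the level sets of $v$, we have $|\mathcal A|\le n^{K_k}$. Let $R$ be the maximum of $|\sum_{i\in J}\xi_i\alpha_i|/\|\boldsymbol\alpha\|$ over the nonzero $\boldsymbol\alpha\in\mathcal A$. Hoeffding's inequality and a union bound give $\mathbb ER^2\le K_k\log n$. By the Cauchy–Schwarz inequality,

$$\Bigl|\mathbb E\sum_{i\in J}\xi_i\Delta_i\Bigr|\le\mathbb E\bigl[R\,\|\boldsymbol\Delta\|\bigr]\le K_kn^{3/7}\sqrt{\log n}. \tag{12}$$

*Step 3: replacing the signs.* Let $\zeta_i$, $i\in J$, be new independent standard normal variables, and put

$$\mathbf G=\mathbf u_0+\sum_{l\in H}\xi_l\mathbf a_l+\boldsymbol\Gamma+\sum_{l\in J}\zeta_l\mathbf a_l.$$

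We use Lindeberg's replacement method. Let $|\phi|\le k$, let $\mathbf W$ be normal with nonsingular covariance $\Sigma_0$, and put $\chi(t)=\mathbb E\phi(\mathbf W+t\mathbf a)$. Differentiating the normal density gives

$$\sup_t|\chi^{(m)}(t)|\le Kk\,(\mathbf a^\top\Sigma_0^{-1}\mathbf a)^{m/2}\qquad(m=3,4). \tag{13}$$

Fix $i\in J$. In $\mathbb E[\xi_iv_i(\mathbf S+\boldsymbol\Gamma)]$, replace $\xi_l$ by $\zeta_l$ for $l\in J\setminus\{i\}$, in increasing order. Just before the replacement of $\xi_l$, the Gaussian part has covariance

$$\Sigma_l=\Lambda+\sum_{l'\in J\setminus\{i\},\ l'<l}\mathbf a_{l'}\mathbf a_{l'}^\top.$$

Put $\tau_l=\mathbf a_l^\top\Sigma_l^{-1}\mathbf a_l$. The first three moments of $\xi_l$ and $\zeta_l$ agree. Conditioning on the other signs, Taylor's formula and (13) show that this replacement costs at most $Kk\tau_l^2$.

By (11), $\tau_l\le k/\lambda^2\le1$. The determinant formula for rank one updates and (11) give

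$$\prod_l(1+\tau_l)=\frac{\det(\Lambda+\sum_{l\in J\setminus\{i\}}\mathbf a_l\mathbf a_l^\top)}{\det\Lambda}\le(1+n)^k.$$

Hence $\sum_l\tau_l\le2k\log(1+n)$, and the total cost is at most $K_k\lambda^{-2}\log n$.

Finally, replace both occurrences of $\xi_i$ by $\zeta_i$. For a function $\chi$ as in (13), both $\mathbb E[\xi_i\chi(\xi_i)]$ and $\mathbb E[\zeta_i\chi(\zeta_i)]$ are within $K\sup|\chi'''|$ of $\chi'(0)$. So this step costs at most $K_k\lambda^{-3}$. Summing over $i$, we obtain

$$\sum_{i\in J}\bigl|\mathbb E[\xi_iv_i(\mathbf S+\boldsymbol\Gamma)]-\mathbb E[\zeta_iv_i(\mathbf G)]\bigr|\le K_kn^{3/7}\log n. \tag{14}$$

*Step 4: the Gaussian sum.* Condition on the signs in $H$. Then $\mathbf G$ is normal, with a density $p$ and covariance $\Sigma=\Lambda+\sum_{i\in J}\mathbf a_i\mathbf a_i^\top$. Let $p_i$ be the density of $\mathbf G_i=\mathbf G-\zeta_i\mathbf a_i$, and let $\varphi$ be the standard normal density.

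The number $v_i(\mathbf G)$ counts the zeros $t>\zeta_i$ of $F(\mathbf G_i+t\mathbf a_i)$, and $-\mathbb E[\zeta_i\mathbf 1[\zeta_i<t]]=\varphi(t)$. The map $(\mathbf z,t)\mapsto\mathbf z-t\mathbf a_i$ on $Z\times\mathbb R$ has Jacobian $|\mathbf a_i\cdot\boldsymbol\nu|$. The area formula therefore gives

$$\begin{aligned}-\mathbb E[\zeta_iv_i(\mathbf G)]&=\mathbb E\sum_{t:\,F(\mathbf G_i+t\mathbf a_i)=0}\varphi(t)\\&=\int_Z|\mathbf a_i\cdot\boldsymbol\nu|\int_{\mathbb R}p_i(\mathbf z-t\mathbf a_i)\varphi(t)\,dt\,dA=\int_Z|\mathbf a_i\cdot\boldsymbol\nu|\,p\,dA.\end{aligned}$$

Since $\sum_{i\in J}|\mathbf a_i\cdot\boldsymbol\nu|\le\sqrt{n\,\boldsymbol\nu^\top\Sigma\boldsymbol\nu}$, Proposition 1 yields

$$-2\sum_{i\in J}\mathbb E[\zeta_iv_i(\mathbf G)]\le(k-1)\sqrt{2n/\pi}.$$

Average over the signs in $H$. Together with (8), (10), (12) and (14), this proves the upper bound. QED.

### 3.4 General Product Distributions

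We now use the random block argument of Peres [21], which was extended to product spaces in [2].

**Theorem 4** *For every product distribution on $\mathbb R^n_{++}$, every $k$-term classifier $g$ and every $0<\delta\le1$,*

$$\operatorname{NS}_\delta(g)\le Kk^{3/2}\sqrt\delta.$$

*For each $k\ge2$ there is $\delta_k>0$ such that, for $\delta\le\delta_k$, the supremum of $\operatorname{NS}_\delta(g)$ over all $n$, all such distributions and all such $g$ lies between $(k-1)\sqrt\delta/6$ and $(k-1)\sqrt\delta$.*

**Proof** Let $m=\lfloor1/\delta\rfloor$. By (3), $\operatorname{NS}_\delta(g)\le\operatorname{NS}_{1/m}(g)$.

Draw two independent inputs $\mathbf x^+$ and $\mathbf x^-$, and assign each variable independently to one of $m$ equally likely blocks. For $\boldsymbol\xi\in\{-1,1\}^m$, form an input by taking the variables of block $l$ from $\mathbf x^+$ if $\xi_l=1$, and from $\mathbf x^-$ otherwise. Switching one sign redraws each variable independently with probability $1/m$.

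Given $\mathbf x^\pm$ and the blocks, $g$ is a function of $\boldsymbol\xi$ of the form (4). Hence $\operatorname{NS}_{1/m}(g)\le A(k,m)/m$. Both upper bounds follow from Theorems 1 and 3, since $\sqrt{2/\pi}<1$.

For the lower bound, take $n=\lceil1/\delta\rceil$ and a classifier attaining $A(k,n)$. Exactly one variable changes its value with probability $n(\delta/2)(1-\delta/2)^{n-1}\ge1/4$. Thus $\operatorname{NS}_\delta(g)\ge A(k,n)/(4n)$. Theorem 3 completes the proof, since $\sqrt{2/\pi}/4>1/6$. QED.

## 4 Performance of the Linear Programs of SSCR

In this section, the observations $(\mathbf x,y)$ are independent and identically distributed, and $\mathbf x$ has an unknown product distribution on $\mathbb R^n_{++}$. We assume nothing about how $y$ depends on $\mathbf x$.

For classification, $y\in\{-1,1\}$ and $\ell(y,t)=\max\{0,1-yt\}$. For regression, $y\in[-1,1]$ and $\ell(y,t)=|y-t|$. These are the two losses of [18], the second with an insensitive zone of width zero. Both satisfy

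$$|y-\operatorname{clip}t|\le\ell(y,t)\le|y-t|. \tag{15}$$

Given Theorem 4, the argument follows known lines. It combines $\ell_1$ regression [2, 13], $\ell_1$ approximation by the noise operator [5], and discretization by a sample [11].

Fix $0<\varepsilon\le1/2$. Choose $\delta$ so that all $(k+1)$-term classifiers have $\operatorname{NS}_\delta\le\varepsilon$. By Theorem 4, we may always take $\delta=\varepsilon^2/(Kk^3)$. We may take $\delta=\varepsilon^2/k^2$ whenever this is at most $\delta_{k+1}$. Put

$$r=\lceil\delta^{-1}\log(1/\varepsilon)\rceil,\qquad N_0=\lceil2(nk/\varepsilon)^2\log(200n)\rceil,\qquad q=2N_0+1.$$

Let $D$ consist of the vectors in $\{0,\dots,q-1\}^n$ with between 1 and $r$ nonzero entries. Finally, put

$$C=\bigl(1+2nq\,(q+1)!\bigr)^r,\qquad N=\lceil(|D|+1)/\varepsilon^2\rceil.$$

**Algorithm 1** Linear programming on ranks

1. Draw $N_0$ inputs. For each $i$, divide $(0,\infty)$ into *cells*, namely the observed values of $x_i$ and the open intervals that they leave. Let $z_i\in\{1,\dots,q\}$ be the rank of the cell containing $x_i$.
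2. Draw $N$ new observations $(\mathbf x_t,y_t)$, with rank vectors $\mathbf z_t$.
3. Over all $P(\mathbf z)=b+\sum_{\mathbf d\in D}w_{\mathbf d}\prod_iz_i^{d_i}$, solve the linear program
$$\text{minimize}\quad\|\mathbf w\|_1+C\sum_{t=1}^N\ell(y_t,P(\mathbf z_t)).$$
4. Return an optimal polynomial $\hat P$.

The algorithm reads the inputs only through comparisons. Since $|D|\le(1+nq)^r$, its sample size and running time are $(nk/\varepsilon)^{O(r)}$, with a further polynomial factor in the bit length of the labels for the time. Write $\hat{\mathbb E}$ for the average over the second sample.

**Proposition 2** *For each fixed $h\in\mathcal H_k$, with probability at least $0.97$,*

$$\hat{\mathbb E}|y-\operatorname{clip}\hat P|\le\mathbb E|y-h|+K\varepsilon.$$

**Proof** Let $h=\psi\circ f$. For $\alpha,\beta\in[-1,1]$,

$$|\alpha-\beta|=\int_{-1}^1\bigl|\mathbf 1[\alpha>\tau]-\mathbf 1[\beta>\tau]\bigr|\,d\tau. \tag{16}$$

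Each indicator $\mathbf 1[h>\tau]$ is constant, or is determined by $\operatorname{sg}(f-c)$ or by $\operatorname{sg}(c-f)$ for some $c$. These classifiers have at most $k+1$ terms. By (16) and the choice of $\delta$, we have $\mathbb E|h(\mathbf x)-h(\mathbf x')|\le2\varepsilon$. So $h$ is within $2\varepsilon$ in $L^1$ of

$$\mathbb E[h(\mathbf x')\mid\mathbf x]=\sum_I(1-\delta)^{|I|}h_I.$$

Let $p$ be the part of this sum with $|I|\le r$. The rest has $L^2$ norm at most $e^{-\delta r}\le\varepsilon$, so $\mathbb E|h-p|\le3\varepsilon$. The inclusion–exclusion formula for $h_I$ gives $|h_I|\le2^{|I|}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.99$ every open cell has probability at most $\varepsilon/(nk)$. Fix such cells.

Fix also $\tau$ and all variables except $x_i$. By (F3), $\mathbf 1[h>\tau]$ is nonconstant on at most $k$ open cells. By (16), redrawing $x_i$ within its cell therefore changes $h$ by at most $2\varepsilon/n$ in expectation. Redrawing the variables one after another and using Jensen's inequality gives $\mathbb E|h-\mathbb E[h\mid\mathbf z]|\le2\varepsilon$. Hence $P_0=\mathbb E[p\mid\mathbf z]$ satisfies

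$$\mathbb E|h-P_0|\le5\varepsilon.$$

By independence, $P_0$ is a sum over $|I|\le r$ of functions of $(z_i)_{i\in I}$ bounded by $2^{|I|}$. Each Lagrange basis polynomial for the nodes $1,\dots,q$ has a coefficient vector of $\ell_1$-norm at most $(q+1)!$. Thus $P_0$ is feasible in step 3, and its coefficient vector has $\ell_1$-norm at most

$$\sum_{|I|\le r}\bigl(2q\,(q+1)!\bigr)^{|I|}\le C.$$

The optimality of $\hat P$ and (15) now give

$$\hat{\mathbb E}|y-\operatorname{clip}\hat P|\le\hat{\mathbb E}|y-h|+\hat{\mathbb E}|h-P_0|+1/N.$$

Apply Chebyshev's inequality to the first term and Markov's inequality to the second, each with failure probability $0.01$. QED.

### 4.1 Classification Results

After Algorithm 1, choose a threshold $\hat\tau$ that minimizes the training error of $\operatorname{sg}(\hat P-\tau)$. This requires only sorting.

**Theorem 5** *Suppose that $\mathbf x$ has a product distribution on $\mathbb R^n_{++}$ and $y\in\{-1,1\}$. With probability at least $0.9$,*

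$$\Pr[y\ne\operatorname{sg}(\hat P-\hat\tau)]\le\inf_f\Pr[y\ne\operatorname{sg}f(\mathbf x)]+K\varepsilon,$$

*where $f$ ranges over all $k$-term signomials.*

**Proof** Apply Proposition 2 to a classifier $h=\operatorname{sg}f$ whose error is within $\varepsilon$ of the infimum. Note that $\mathbb E|y-h|=2\Pr[y\ne h]$. By (16), a uniform threshold in $(-1,1)$ has mean training error $\frac12\hat{\mathbb E}|y-\operatorname{clip}\hat P|$, and $\hat\tau$ does at least as well.

The classifiers $\operatorname{sg}(P-\tau)$ have VC dimension at most $|D|+1$. By (F1) and Markov's inequality, with probability at least $0.99$ all their training errors are within $K\varepsilon$ of their true errors. QED.

### 4.2 Regression Results

**Theorem 6** *Suppose that $\mathbf x$ has a product distribution on $\mathbb R^n_{++}$ and $y\in[-1,1]$. With probability at least $0.9$,*

$$\mathbb E|y-\operatorname{clip}\hat P|\le\inf_{h\in\mathcal H_k}\mathbb E|y-h(\mathbf x)|+K\varepsilon.$$

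*In particular, the error exceeds that of any $k$-term signomial by at most $K\varepsilon$.*

**Proof** For each $\tau\in(-1,1)$, the events $\{\mathbf 1[y>\tau]\ne\mathbf 1[P>\tau]\}$ form a class of VC dimension at most $|D|+1$. By (F1) and (16), the largest difference over all $P$ between the sample mean and the expectation of $|y-\operatorname{clip}P|$ has expectation at most $K\varepsilon$. Apply Markov's inequality, and then Proposition 2 with $h$ within $\varepsilon$ of the infimum. The last claim follows from $|y-\operatorname{clip}f|\le|y-f|$. QED.

## 5 Concluding Remarks

We have shown that, for independent positive inputs, the number of terms of a signomial bounds its sensitivity in the way that degree does for a polynomial. For each fixed number of terms, we found the largest average sensitivity up to lower order terms. As a consequence, the predictions of the best sparse signomial can be matched, in polynomial time for fixed $k$ and $\varepsilon$, without solving the column generation problem and without any bound on exponents or numeric ranges.

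Our bounds leave a gap when $k$ grows with $n$. We conjecture that $A(k,n)\le Kk\sqrt n$ for all $k$ and $n$. Theorem 3 proves this only when $n$ is large in terms of $k$, and we have not estimated the constant $K_k$, which comes from (F2). In the remaining range, Theorem 1 exceeds the conjectured bound by a factor of order $\sqrt k$.

Two questions about learning also remain. Algorithm 1 returns a polynomial in the ranks that may have many terms, and it would be useful to obtain the same guarantee with a sparse output. It would also be useful to know how much dependence among the input variables the results can tolerate.

## References

[1] S. Basu, N. Bhatnagar, P. Gopalan and R. J. Lipton, Polynomials that sign represent parity and Descartes' rule of signs, Computational Complexity **17** (2008) 377–406.

[2] E. Blais, R. O'Donnell and K. Wimmer, Polynomial regression under arbitrary product distributions, Machine Learning **80** (2010) 273–294.

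[3] I. Diakonikolas, P. Raghavendra, R. A. Servedio and L.-Y. Tan, Average sensitivity and noise sensitivity of polynomial threshold functions, arXiv:0909.5011, 2009.

[4] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

[5] V. Feldman, P. Kothari and J. Vondrák, Tight bounds on $\ell_1$ approximation and learning of self-bounding functions, Theoretical Computer Science **808** (2020) 86–98.

[6] J. Fox, M. Kwan and H. Spink, Geometric and o-minimal Littlewood–Offord problems, arXiv:2106.04894, 2021.

[7] A. Gabrielov, D. Novikov and B. Shapiro, Mystery of point charges, Proceedings of the London Mathematical Society **95** (2007) 443–472.

[8] C. Gotsman and N. Linial, Spectral properties of threshold functions, Combinatorica **14** (1994) 35–50.

[9] A. Grebennikov and M. Kwan, Geometric Littlewood–Offord problems via lattice point counting, arXiv:2505.24699, 2025.

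[10] K. A. Hansen and V. V. Podolskii, Polynomial threshold functions and Boolean threshold circuits, Information and Computation **240** (2015) 56–73.

[11] N. Harms and Y. Yoshida, Downsampling for testing and learning in product distributions, arXiv:2007.07449, 2020.

[12] P. Harsha, A. Klivans and R. Meka, Bounding the sensitivity of polynomial threshold functions, arXiv:0909.5175, 2009.

[13] A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio, Agnostically learning halfspaces, SIAM Journal on Computing **37** (2008) 1777–1805.

[14] A. T. Kalai, A. Moitra and G. Valiant, Efficiently learning mixtures of two Gaussians, Proceedings of the 42nd ACM Symposium on Theory of Computing, 2010.

[15] D. M. Kane, The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, Computational Complexity **20** (2011) 389–412.

[16] D. M. Kane, The average sensitivity of an intersection of half spaces, Proceedings of the 46th ACM Symposium on Theory of Computing, 2014.

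[17] D. M. Kane, The correct exponent for the Gotsman–Linial conjecture, Computational Complexity **23** (2014) 151–175.

[18] K. Lee, N. Kim and M. K. Jeong, Sparse signomial classification and regression, RUTCOR Research Report RRR 1-2010, Rutgers University, 2010.

[19] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, New York, 2014.

[20] OpenAI, Average sensitivity of polynomial threshold functions, preprint, github.com/openai/math, September 2026.

[21] Y. Peres, Noise stability of weighted majority, arXiv:math/0412377, 2004.

[22] A. A. Sherstov, Optimal bounds for sign-representing the intersection of two halfspaces by polynomials, Combinatorica **33** (2013) 73–96.

[23] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[24] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, Journal of the American Mathematical Society **9** (1996) 1051–1094.
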